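\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{xspace,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}[section]

\def\sse{\subseteq}
\def\asc{\ensuremath{{\sf ASC}}\xspace}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\ber}{\mathsf{Ber}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\allowdisplaybreaks

\title{Lower Bounds on the Approximation Ratio of All Efficient Policies\\ for Adaptive Submodular Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, for every goal value $Q$, adaptive-submodular cover is strictly harder to approximate than its special case with independent items. For $Q=1$ the problem is NP-hard to approximate within any constant less than $\ee\approx 2.718$. The lower bound of Harris and Nagarajan for this case is $1.3$, and it concerns only the greedy policy. For every fixed real $Q\ge1$ the problem is NP-hard to approximate within $1.01+\ln Q$. For integer-valued functions it is NP-hard to approximate within $H_Q+c$, where $H_Q$ is the harmonic number and $c>0$ is an absolute constant. We also give, for every integer $Q$, an instance with $Q+3$ items on which the greedy ratio is at least $H_Q+0.03$.
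\end{abstract}

\section{Introduction}
In adaptive-submodular cover~\cite{GK11,ACN}, one buys correlated random items one at a time, until the observed outcomes have utility $Q$. When the items are independent, the greedy policy is a $(1+\ln Q)$-approximation. Harris and Nagarajan~\cite{HN24} showed that correlations can destroy this guarantee. Their example concerns one policy, the greedy one, and one goal value, $Q=1$. We remove both restrictions: for each $Q$, the ratio $1+\ln Q$ is NP-hard to achieve, even up to a small additive constant that does not depend on $Q$.

\subsection{Problem Definition}
We use the model of \cite{ACN,HN24}.

\paragraph{Random items.} Each item $v$ in a finite set $E$ has a cost $c_v>0$ and a random outcome $\Phi_v\in\Omega$. The vector $\Phi$ of outcomes has a known joint distribution. A \emph{partial realization} $\psi\sse E\times\Omega$ lists outcomes for a subset $\dom(\psi)$ of the items. We only consider partial realizations of positive probability. We write $\psi\preccurlyeq\psi'$ if $\psi'$ extends $\psi$.

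\paragraph{Utility function.} A function $f$ assigns a value in $[0,Q]$ to each partial realization, with $f(\emptyset)=0$. The \emph{marginal benefit} of item $v$ given $\psi$ is
\[\Delta(v|\psi)=\E\left[f(\psi\cup\{(v,\Phi_v)\})-f(\psi)\mid\psi\preccurlyeq\Phi\right].\]
We require $f$ to have the following three properties.

\begin{defn}\label{def:asc}
The function $f$ is {\bf monotone} if $f(\psi)\le f(\psi')$ whenever $\psi\preccurlyeq\psi'$. It is {\bf coverable} if $f(\Phi)=Q$ with probability one. It is {\bf adaptive submodular} if $\Delta(v|\psi)\ge\Delta(v|\psi')$ whenever $\psi\preccurlyeq\psi'$ and $v\notin\dom(\psi')$.
\end{defn}

Approximation ratios are often stated in terms of $Q/\eta$, where $f$ has no value strictly between $Q-\eta$ and $Q$. We scale $f$ so that $\eta=1$. That is, \emph{throughout the paper, $f$ takes no value in $(Q-1,Q)$}. This is automatic if $f$ is integer-valued.

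\paragraph{Min-cost adaptive-submodular cover (\asc).} A \emph{policy} chooses the next item as a function of the outcomes seen so far, and stops once these have utility $Q$. We seek a policy of least expected cost, and denote that cost by $OPT$. We write $H_j=\sum_{i=1}^j1/i$, with $H_0=0$.

\paragraph{Remark:} We say that \asc is \emph{NP-hard to approximate within $\rho$} if, for some constant $\rho'>\rho$, it is NP-hard to distinguish $OPT\le T$ from $OPT\ge\rho'T$ for a given $T$. In our instances one can evaluate $f$ and $\Delta$ in polynomial time, and likewise sample $\Phi$ conditioned on any $\psi$ with $f(\psi)<Q$. Also, $\sum_vc_v/T$ is polynomially bounded, so the cost of a policy can be estimated by simulation. Hence our hardness results rule out $\rho$-approximate policies with polynomial-time decisions, unless $NP\sse BPP$.

\subsection{Adaptive Greedy Policy}
Having observed $\psi$ with $f(\psi)<Q$, the greedy policy selects an item $v\notin\dom(\psi)$ with the largest \emph{greedy ratio} $\Delta(v|\psi)/c_v$. It adds $(v,\Phi_v)$ to $\psi$ and repeats.

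\subsection{Prior Results}
For deterministic submodular cover with integer values, greedy is an $H_Q$-approximation~\cite{W82}. The special case of set cover is NP-hard to approximate within $(1-\eps)\ln Q$~\cite{DS14}. That bound needs $Q$ to grow with the input, and it says nothing about additive constants.

For independent items, \cite{HKP21} proved that the greedy ratio is at most $1+\ln Q$, and at most $H_Q$ if $f$ is integer-valued.

For correlated items, the ratio $1+\ln Q$ was claimed in \cite{GK11}. After \cite{NS17} found an error in the proof, the claim was weakened to $(1+\ln Q)^2$ in \cite{GK17}. A logarithmic bound that also involves the number of items appears in \cite{EKM21}, and \cite{ACN} proved the bound $4(1+\ln Q)$.

The work closest to ours is \cite{HN24}, which refutes the claims of \cite{GK11,GK17} at $Q=1$. It gives a four-item instance with greedy ratio $1.15$, and reports the ratio $1.3$ from a computer search. Both examples belong to the following class, which we call \emph{OR-instances}. There is a collection of independent $\ber(1-p)$ variables. Each regular item has unit cost, and its outcome is the OR of some of these variables. One dummy item has cost $\frac1{1-p}$ and always has outcome $1$. The utility is $1$ if some outcome $1$ has been seen, and $0$ otherwise.

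\subsection{Our Results}
The examples of \cite{HN24} leave open whether a different algorithm achieves the bounds of \cite{HKP21}, and whether greedy itself achieves them at other values of $Q$. We answer both questions negatively. Our first result raises the constant $1.3$ to $\ee$ and extends it to all efficient policies, on the same class of instances.

\begin{theorem}\label{thm:one}
For every $\rho<\ee$, \asc with integer-valued $f$ and $Q=1$ is NP-hard to approximate within $\rho$, even on OR-instances.
\end{theorem}

Our main result covers every goal value.

\begin{theorem}\label{thm:all}
\begin{enumerate}
\item[(a)] For every fixed real $Q\ge1$, \asc with goal value $Q$ is NP-hard to approximate within $1.01+\ln Q$.
\item[(b)] There is an absolute constant $c>0$ such that, for every fixed integer $Q\ge1$, \asc with integer-valued $f$ and goal value $Q$ is NP-hard to approximate within $H_Q+c$. For all sufficiently large $Q$ one can take $c=0.01$.
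\end{enumerate}
\end{theorem}

So neither guarantee of \cite{HKP21} extends to correlated items at any value of $Q$, and the additive loss does not vanish as $Q$ grows. For the greedy policy, a small explicit instance gives a better constant with no complexity assumption.

\begin{theorem}\label{thm:greedy}
For every integer $Q\ge1$ there is an instance of \asc with integer-valued $f$, goal value $Q$, binary outcomes and $Q+3$ items, on which the greedy policy has expected cost at least $(H_Q+0.03)\cdot OPT$.
\end{theorem}

We have not optimized the constants $0.01$ and $0.03$. For integer-valued $f$ the benchmark is $H_Q$; in that setting our bounds exceed the larger quantity $1+\ln Q$ only for $Q\le5$.

The proof of Theorem~\ref{thm:one} adapts the reduction of Feige, Lov\'asz and Tetali~\cite{FLT04} for min-sum set cover, which uses weighted copies of a hard set system. In Theorem~\ref{thm:all}, the good items can only be located by buying other items that carry information. This is a familiar source of hard examples in the \emph{absence} of adaptive submodularity~\cite{GK11,AN16}. Under adaptive submodularity, such information cannot raise the marginal benefit of any item. We therefore design good and bad items that have exactly the same marginal benefit until a good one is found. Shamir's secret sharing~\cite{Sha79} lets any set of bad items simulate the first steps of a prescribed Markov chain.

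\section{Hard Instances for $Q=1$}\label{sec:one}
This section proves Theorem~\ref{thm:one}. We reduce from the following problem.

\begin{theorem}[\cite{FLT04}, building on \cite{Fei98}]\label{thm:flt}
Fix constants $c_0,\eps>0$. Given a set system $(U,\mathcal F)$ and an integer $k$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item {\sc Yes}: some $k$ sets of $\mathcal F$ cover $U$.
\item {\sc No}: for each $1\le x\le c_0k$, any $x$ sets cover at most a $1-(1-1/k)^x+\eps$ fraction of $U$.
\end{itemize}
\end{theorem}

Instances with bounded $k$ can be solved by enumeration. So we may take $k$ so large that $(1-1/k)^x\ge\ee^{-x/k}-\eps$ for all $x\le c_0k$. Choosing $c_0=\ln(1/\eps)$ and then rescaling $\eps$, we may assume that in the {\sc No} case,
\begin{equation}\label{eq:no}
\text{for every $x\ge0$, any $x$ sets cover at most a $1-\ee^{-x/k}+\eps$ fraction of $U$.}
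\end{equation}

Fix an integer $m\ge 1$ and $\eps\in(0,1)$. Let $N$ be the least multiple of $m!\,k\,|U|$ that is at least $1+1/\eps$, and let $p=1-1/N$. Then $\ee^{-1-\eps}\le p^N\le\ee^{-1}$. Our OR-instance has three kinds of items.
\begin{itemize}
\item For each \emph{layer} $i\in\{1,\dots,m\}$ and each $u\in U$, create a block of $\frac N{i|U|}$ variables. So layer $i$ has $N/i$ variables. For each $F\in\mathcal F$, item $(i,F)$ is the OR of the layer-$i$ blocks of all $u\in F$.
\item There are $mk\lceil\ln N\rceil$ \emph{spare} items. Each is the OR of $\frac N{mk}$ variables used by no other item.
\item The dummy item has cost $\frac1{1-p}=N\ge mk$.
\end{itemize}
For fixed $m$ and $\eps$, this instance has polynomial size.

\paragraph{Adaptive submodularity.} As noted in \cite{HN24}, every OR-instance satisfies Definition~\ref{def:asc}. Monotonicity is clear, and the dummy gives coverability. If $f(\psi)=1$ then all marginal benefits vanish. If $f(\psi)=0$ then the dummy has benefit $1$. A regular item has benefit $1-p^\nu$, where $\nu$ counts its variables that occur in no item of $\dom(\psi)$, and $\nu$ can only decrease as $\psi$ grows.

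\paragraph{The optimal policy in the {\sc Yes} case.} Let $A_m=\sum_{j=1}^m\ee^{-H_j}$. Select the $k$ covering sets in layer $1$, then those in layer $2$, and so on. Follow these by the spare items and finally the dummy. Layer $i$ is reached with probability at most $\ee^{-H_{i-1}}$, and the spare items with probability at most $\ee^{-H_m}\le1/m$. Once reached, the spare items cost at most $1/(1-\ee^{-1/(mk)})\le mk+1$ in expectation, and they all fail with probability at most $1/N$. Therefore
\begin{equation}\label{eq:yes1}
OPT\le k\sum_{i=1}^m\ee^{-H_{i-1}}+\frac{mk+2}m\le k\,(A_m+4).
\end{equation}

\paragraph{The optimal policy in the {\sc No} case.} A policy stops at the first outcome $1$, so it is just an ordering of the items. Fix $j\in\{1,\dots,m\}$, and consider a prefix of the ordering that costs less than $jk$. It does not contain the dummy. Say it has $x_ik$ items from layer $i$ and $x_0k$ spare items, so that $\sum_{i=0}^mx_i\le j$. By \eqref{eq:no}, it involves at most $NV$ variables, where
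\[V=\frac{x_0}m+\sum_{i=1}^m\frac{1-\ee^{-x_i}}i+\eps H_m .\]
We have $x_0/m\le x_0/j$, and $(1-\ee^{-x_i})/i\le x_i/j$ for $i>j$. For $i\le j$, the tangent to the concave function $1-\ee^{-x}$ at $x=\ln(j/i)$ gives
\[\frac{1-\ee^{-x_i}}i\le\frac1i-\frac1j+\frac{x_i-\ln(j/i)}j .\]
Summing these inequalities yields
\[V\le H_j-\ell_j+\eps H_m,\qquad\text{where }\ell_j=\frac1j\ln\frac{j^j}{j!}\ge0 .\]
So the whole prefix fails with probability at least $p^{NV}\ge\ee^{-H_j+\ell_j-3\eps H_m}$. This is a lower bound on the probability that the policy pays more than $t$, for every $t\in[(j-1)k,jk)$. Integrating over $t$,
\begin{equation}\label{eq:no1}
OPT\ge k\,\ee^{-3\eps H_m}\sum_{j=1}^m\ee^{-H_j}\,\ee^{\ell_j}.
\end{equation}

By Stirling's formula $\ell_j\to1$. Moreover $A_m\to\infty$, since $\ee^{-H_j}\ge\frac1{\ee j}$. Taking first $m$ large and then $\eps$ small makes the ratio of \eqref{eq:no1} to \eqref{eq:yes1} arbitrarily close to $\ee$. This proves Theorem~\ref{thm:one}.

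\section{Hard Instances for Every $Q$}\label{sec:all}
This section proves Theorem~\ref{thm:all}. Our instances offer two ways to reach the goal. The cheap way is to flip coins, where one success covers everything. The expensive way is to run a Markov chain, which gains utility gradually. The speed of both depends on a hidden variable $\Theta$. If $\Theta$ were known, the two costs would differ by exactly a harmonic factor. The additive constant comes from the initial stage in which $\Theta$ is still uncertain.

\subsection{The Chain and the Coins}
Fix integers $R,L,K,g$ with
\begin{equation}\label{eq:param}
R>L\ge K+2,\qquad K\ge2,\qquad K\ge g\ge1,
\end{equation}
and set $\theta=L/K>1$ and $\delta=\frac1{2L}$. Let $w_L=0$, and for $r=L+1,\dots,R$ define $w_r$ by
\begin{equation}\label{eq:rec}
L(1+w_r)+L(w_r-w_{r-1})(r-1-K)=r(1+\theta w_r).
\end{equation}
Equivalently,
\begin{equation}\label{eq:rec2}
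\Big(r-1-K-\frac{r-K}K\Big)w_r=(r-1-K)\,w_{r-1}+\frac{r-L}L .
\end{equation}
Since $K\ge2$ and $r-K\ge3$, the coefficient on the left lies strictly between $0$ and $r-1-K$. So the $w_r$ are rational and strictly increasing in $r$. The hidden variable is
\[\Theta=\begin{cases}1&\text{with probability }1/(1+w_R),\\ \theta&\text{with probability }w_R/(1+w_R).\end{cases}\]

\paragraph{The chain.} There are three kinds of states:
\begin{itemize}
\item \emph{open} states $r$, for $L<r\le R$;
\item \emph{settled} states $(r,1)$ for $g\le r\le L$, and $(r,\theta)$ for $g\le r\le K$;
\item the absorbing state $0$.
\end{itemize}
The \emph{residual} $r(S)$ of a state $S$ is the number $r$ above, with $r(0)=0$. Given $\Theta$, the sequence $S_0,S_1,\dots$ is a Markov chain with $S_0=R$. It stays in its current state except for the following moves.
\begin{itemize}
\item From the open state $r$, a move occurs with probability $\delta L$. If $\Theta=1$, the move is to $r-1$. If $\Theta=\theta$, the move is to $r-1$ with probability $w_{r-1}/w_r$, and otherwise to $(K,\theta)$. When $r-1=L$, a move to $r-1$ means a move to $(L,1)$.
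\item From $(r,\vartheta)$ with $r>g$, the chain moves to $(r-1,\vartheta)$ with probability $\delta\vartheta r$.
\item From $(g,\vartheta)$, the chain moves to $0$ with probability $\delta\vartheta$.
\end{itemize}
Every settled state has $\vartheta r\le L$, so these are valid probabilities. As $w_L=0$, the label $\vartheta$ of a settled state always equals $\Theta$.

\paragraph{The coins.} Given $\Theta$, the coins are $\ber(\delta\Theta)$ variables, independent of each other and of the chain. Condition on a history $S_0,\dots,S_j$ with $S_j=S$, and on $t$ specified coins being $0$. Under this conditioning, define
\[\alpha(S,t)=r(S)\cdot\Pr[\text{a further coin is }1],\qquad\beta(S,t)=\E[r(S_j)-r(S_{j+1})].\]

\begin{lemma}\label{lem:marg}
The quantities $\alpha$ and $\beta$ depend only on $(S,t)$, and $\alpha(S,0)=\beta(S,0)$. Neither of them increases when $t$ increases or when $S$ is replaced by a state reachable from $S$.
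\end{lemma}
\begin{proof}
In state $0$ both vanish. In a settled state $(r,\vartheta)$ both equal $\delta\vartheta r$, which is at most $\delta L$.

Consider a history ending in the open state $r$. Staying in an open state has the same probability under both values of $\Theta$. So the history gives the event $\Theta=\theta$ the odds $w_R\prod_{i=r+1}^Rw_{i-1}/w_i=w_r$. The $t$ coins multiply these odds by $\lambda=\big(\frac{1-\delta\theta}{1-\delta}\big)^t\in(0,1]$. Hence
\begin{align*}
\alpha(r,t)&=\delta r\cdot\frac{1+\theta\lambda w_r}{1+\lambda w_r},\\
\beta(r,t)&=\delta L+\delta L\cdot\frac{\lambda(w_r-w_{r-1})(r-1-K)}{1+\lambda w_r}
=\delta L+\big(\alpha(r,0)-\delta L\big)\cdot\frac{\lambda(1+w_r)}{1+\lambda w_r},
\end{align*}
where the last equality is \eqref{eq:rec}. For $t=0$ we have $\lambda=1$, so $\alpha(r,0)=\beta(r,0)$.

The expression for $\alpha$ exceeds $\delta L$ and is nondecreasing in each of $r$, $w_r$ and $\lambda$. The fraction $\frac{\lambda(1+w)}{1+\lambda w}$ is nondecreasing in $\lambda$, and also in $w$ because $\lambda\le1$. So on open states, $\alpha$ and $\beta$ are both at least $\delta L$, nondecreasing in $r$ and nonincreasing in $t$. Together with the values at the other states, this proves the lemma.
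\end{proof}

Suppose that each coin flip and each step of the chain costs $\delta$. Flipping coins until one shows $1$ has expected cost $\tau=\E[1/\Theta]$. Running the chain to the end has expected cost $\Lambda=\delta\,\E[J]$, where $J=\min\{j:S_j=0\}$. Let $h(r)=1+H_r-H_g$.

\begin{lemma}\label{lem:ratio}
We have $\Lambda/\tau=h(R)+\gamma$, where
\[\gamma=\frac{\Gamma}{1+w_R/\theta}\qquad\text{and}\qquad\Gamma=\sum_{r=L+1}^R\Big(\frac{1+w_r}L-\frac1r\Big)-\frac{w_R}\theta\,(H_R-H_K).\]
\end{lemma}
\begin{proof}
The open state $r$ is visited with probability $\frac{1+w_r}{1+w_R}$, and a visit costs $1/L$ in expectation. The expected cost from $(r,\vartheta)$ onwards is $h(r)/\vartheta$. Thus
\[(1+w_R)\Lambda=\sum_{r=L+1}^R\frac{1+w_r}L+h(L)+\frac{w_R}\theta\,h(K)=\Big(1+\frac{w_R}\theta\Big)h(R)+\Gamma.\]
Divide by $(1+w_R)\tau=1+w_R/\theta$.
\end{proof}

\subsection{The Reduction}
\begin{lemma}\label{lem:red}
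Fix parameters satisfying \eqref{eq:param}, and any $\rho<\Lambda/\tau$. Then \asc with goal value $R$ is NP-hard to approximate within $\rho$, even when $f$ takes values in $\{0,1,\dots,R-g\}\cup\{R\}$.
\end{lemma}

We prove this in the rest of the subsection. Let $\eps<1$ be the reciprocal of a large integer. Choose positive integers $B$ and $M$, and then $G$, such that
\[\E[\min\{\delta J,B\}]\ge\Lambda-\eps,\qquad B(1-\delta)^M\le\eps,\qquad G=\frac{B^2}{\delta\eps}.\]
These are all constants. Apply \eqref{eq:no} with an error smaller than $\ee^{-B/\eps}$. It shows that it is NP-hard to distinguish set systems $(U,\mathcal F)$ in which $k$ sets cover $U$ ({\sc Yes}) from those in which no collection of at most $Bk/\eps$ sets covers $U$ ({\sc No}). Given such a system, we create the following items.
\begin{itemize}
\item \emph{Set items.} Let $(z_u)_{u\in U}$ be independent and uniform in $\mathbb Z_G$, and independent of everything else. The \emph{key} is $\kappa=\sum_uz_u\in\mathbb Z_G$. Each $F\in\mathcal F$ is an item with cost $\eps/k$ and outcome $(z_u)_{u\in F}$.

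\item \emph{Probes.} There are $G$ groups, indexed by $\mathbb Z_G$. Each group has $M$ probes of cost $\delta$. Take a large enough finite field $\F$, identify the probes with distinct nonzero elements of $\F$, and encode the states of the chain as distinct elements of $\F$. For $i=1,\dots,GM$ let
\[P_i(x)=S_i+a_{i,1}x+\dots+a_{i,i-1}x^{i-1},\]
where the coefficients $a_{i,l}$ are fresh independent uniform elements of $\F$. Give each probe $v$ its own coin $Z_v$. If $v$ is in group $\kappa$, its outcome is the bit $Z_v$. Otherwise its outcome is the \emph{share vector} $(P_1(v),\dots,P_{GM}(v))$.

\item \emph{The dummy item} $d$ has cost $B$ and a constant outcome.
\end{itemize}
Any $j$ share vectors determine $S_1,\dots,S_j$ by interpolation. So we may define
\[f(\psi)=\begin{cases}R&\text{if $d\in\dom(\psi)$, or $\psi$ contains a coin equal to $1$,}\\ R-r(S_j)&\text{otherwise, where $j$ is the number of share vectors in $\psi$.}\end{cases}\]
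This function has the stated range and $f(\emptyset)=0$. It is monotone because residuals never increase along the chain, and it is coverable because of $d$. Apart from the set items, the construction has constant size.

\paragraph{Adaptive submodularity.} Set items always have zero marginal benefit, and $\Delta(d|\psi)=R-f(\psi)$ is nonincreasing in $\psi$. It remains to consider a probe $v$.

Let $\psi$ have $f(\psi)<R$ and $v\notin\dom(\psi)$. Say $\psi$ contains $j$ share vectors and $t$ coins, which are all $0$. The event $\psi\preccurlyeq\Phi$ is the intersection of two events. The first prescribes the outcomes of the selected set items, and which selected probes lie in group $\kappa$. It depends only on $z$. The second prescribes the values of $j$ share vectors and $t$ coins, and does not involve $z$. So, given $\psi$, the key remains independent of $\Theta$, the chain and the coins.

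Now fix $\Theta$, the chain and the coins, and consider the probability of the observed values of $P_i$. For $i\le j$, it is $|\F|^{-(i-1)}$ if $S_i$ equals the interpolated state, and $0$ otherwise. For $i>j$ it is $|\F|^{-j}$, because the values of $P_i$ at $j\le i-1$ distinct nonzero points are independent and uniform. Hence the share vectors reveal $S_1,\dots,S_j$, and nothing more about $\Theta$, the chain or the coins. It follows that
\begin{equation}\label{eq:probe}
\Delta(v|\psi)=q\cdot\alpha(S_j,t)+(1-q)\cdot\beta(S_j,t),\qquad q=\Pr[v\text{ is in group }\kappa\mid\psi\preccurlyeq\Phi].
\end{equation}

Let $\psi\preccurlyeq\psi'$ and $v\notin\dom(\psi')$. If $f(\psi')=R$ then $\Delta(v|\psi')=0$ and there is nothing to prove. Otherwise \eqref{eq:probe} applies to both, with parameters $j\le j'$ and $t\le t'$. There are two cases.
\begin{enumerate}
\item $t=0$: by Lemma~\ref{lem:marg}, $\Delta(v|\psi)=\alpha(S_j,0)=\beta(S_j,0)$, and this is at least both $\alpha(S_{j'},t')$ and $\beta(S_{j'},t')$. So it is at least $\Delta(v|\psi')$.
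\item $t\ge1$: here $\psi$ determines $\kappa$, so $q$ is the same for $\psi$ and $\psi'$. Lemma~\ref{lem:marg} again gives $\Delta(v|\psi)\ge\Delta(v|\psi')$.
\end{enumerate}

\paragraph{The optimal policy in the {\sc Yes} case.} Select $k$ sets that cover $U$. This costs $\eps$ and reveals $\kappa$. Then select probes of group $\kappa$ until a coin shows $1$, and select $d$ if all $M$ coins are $0$. This gives
\begin{equation}\label{eq:yes2}
OPT\le\eps+\tau+B(1-\delta)^M\le\tau+2\eps.
\end{equation}

\paragraph{The optimal policy in the {\sc No} case.} Fix any policy. Its \emph{ideal run} uses the same random variables, except that every probe returns its share vector, including the probes in group $\kappa$. We stop the ideal run as soon as the utility is $R$ or the cost is at least $B$. (Extend the policy arbitrarily wherever it is undefined.)

If the ideal run stops at a cost below $B$, then it has not selected $d$, so it has selected $J$ probes. Its cost is therefore always at least $\min\{\delta J,B\}$.

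The ideal run selects at most $Bk/\eps$ set items, so it leaves some $z_u$ unseen. Its other observations do not depend on $z$. Thus $\kappa$ is uniform even given the whole run. The run selects at most $B/\delta$ probes, so it touches group $\kappa$ with probability at most $\frac B{\delta G}=\frac\eps B$. When it does not, the real run makes the same selections for as long as the ideal run lasts. Consequently
\begin{equation}\label{eq:no2}
OPT\ge\E[\min\{\delta J,B\}]-B\cdot\frac\eps B\ge\Lambda-2\eps.
\end{equation}
Lemma~\ref{lem:red} follows from \eqref{eq:yes2} and \eqref{eq:no2} by taking $\eps$ small.

\subsection{Choosing the Parameters}
We bound the quantity $\gamma$ of Lemma~\ref{lem:ratio}, which does not depend on $g$.

\begin{lemma}\label{lem:small}
If $R\ge9$, $L=R-1$ and $K=2$, then $\gamma>0$.
\end{lemma}
\begin{proof}
Here $\theta=L/2$, and \eqref{eq:rec2} gives $w_R=\frac2{L(R-4)}$. So
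\[\Gamma=\frac1{LR}+\frac{w_R}L-\frac{2w_R}L\Big(H_R-\frac32\Big)=\frac1L\left(\frac1R-\frac{4H_R-8}{(R-1)(R-4)}\right).\]
The inequality $4H_R\le R+3$ holds for $R=9$ because $H_9<3$, and hence for all $R\ge9$ by induction. Therefore $R(4H_R-8)\le R(R-5)<(R-1)(R-4)$, and $\Gamma>0$.
\end{proof}

\begin{lemma}\label{lem:large}
If $R$ is sufficiently large, $K=\lfloor3R/16\rfloor$ and $L=4K$, then $\gamma>0.0102$.
\end{lemma}
\begin{proof}
Here $\theta=4$, and $R/L\to4/3$ as $R\to\infty$. We can write \eqref{eq:rec2} as
\[L(w_r-w_{r-1})=\frac{r-L}{r-1-K}+4w_r\cdot\frac{r-K}{r-1-K}.\]
Put $x=r/L$. Up to $O(1/L)$ changes in the coefficients, this is the backward Euler scheme with step $1/L$ for the linear equation
\begin{equation}\label{eq:ode}
w'(x)=\frac{x-1}{x-1/4}+4w(x),\qquad w(1)=0 .
\end{equation}
So $w_r=w(r/L)+O(1/L)$, uniformly for $L\le r\le R$. In particular, $w_R$ tends to
\[W=w(4/3)=\int_0^{1/3}\ee^{4(1/3-y)}\frac y{y+3/4}\,dy\le\frac43\int_0^{1/3}\ee^{4(1/3-y)}\,y\,dy=\frac{\ee^{4/3}-7/3}{12}<0.1217 .\]
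Integrating \eqref{eq:ode} gives $4\int_1^{4/3}w(x)\,dx=W-\frac13+\frac34\ln\frac{13}9$. Therefore
\begin{align*}
\lim_{R\to\infty}\Gamma&=\int_1^{4/3}\Big(1+w(x)-\frac1x\Big)dx-\frac W4\ln\frac{16}3\\
&=\Big(\frac14-\ln\frac43+\frac3{16}\ln\frac{13}9\Big)-\frac W4\Big(\ln\frac{16}3-1\Big)\\
&>0.0312-0.1685\times0.1217>0.0106 .
\end{align*}
Since $1+W/4<1.031$, the limit of $\gamma$ exceeds $0.0102$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Multiplying $f$ by $Q$ in Theorem~\ref{thm:one} gives hardness within any $\rho<\ee$, for every goal value $Q\ge1$.

(a) If $Q\le16/3$ then $1.01+\ln Q<\ee$, and we are done. If $Q>16/3$, take $R$ large, $K$ and $L$ as in Lemma~\ref{lem:large}, and $g=\lceil R/Q\rceil$. Then \eqref{eq:param} holds. Multiply the function of Lemma~\ref{lem:red} by $Q/R$. The result has goal value $Q$, and it has no value in $(Q-1,Q)$ because $gQ/R\ge1$. As $R\to\infty$ we have $h(R)\to1+\ln Q$. So $\Lambda/\tau>1.01+\ln Q$ for a large enough constant $R$.

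(b) If $Q\le8$ then $H_Q\le\frac{761}{280}<\ee-0.0004$, and we are done. For $Q\ge9$, take $R=Q$ and $g=1$, so that $\Lambda/\tau=H_Q+\gamma$. By Lemmas~\ref{lem:red} and~\ref{lem:large}, $c=0.01$ works for all $Q$ above some $Q_0$. By Lemmas~\ref{lem:red} and~\ref{lem:small}, some positive constant works for each $Q$ with $9\le Q\le Q_0$. Take the least of these finitely many constants.
\end{proof}

\paragraph{Remark:} The greedy policy never selects a set item, since these have zero marginal benefit. So the argument for \eqref{eq:no2} bounds its cost in the {\sc Yes} case as well. Thus, for $Q>16/3$, the greedy ratio exceeds $1.01+\ln Q$ unconditionally and under every tie-breaking rule.

\section{A Small Hard Instance for Greedy}\label{sec:greedy}
This section proves Theorem~\ref{thm:greedy}. The utility is the number of covered elements of $\{1,\dots,Q\}$. Call the multiples of $5$ \emph{marked}, and let $s=\lfloor Q/5\rfloor$ be their number. Split the positive integers not divisible by $5$ into consecutive pairs $\{1,2\},\{3,4\},\{6,7\},\{8,9\},\dots$. For $j\le s$, call the two members of the $j^{th}$ pair the \emph{guards} of the marked element $5j$. Each guard of $5j$ is at most $5j/2$.

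Let $X\sim\ber(1/6)$ and $Y\sim\ber(1/5)$ be independent. The items are listed below. An item with outcome $0$ covers nothing.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||c|c|c|l||}
\hline
item&cost&outcome&elements covered on outcome $1$\\
\hline\hline
$a$&$\frac{Q-s}{10Q}$&$X$&all unmarked elements\\ \hline
$b$&$1/5$&$X\vee Y$&all elements\\ \hline
$d$&$1$&$1$&all elements\\ \hline
$v_i$, for $1\le i\le Q$&$1/i$&$1$&$i$, and the element guarded by $i$ (if any)\\ \hline
\end{tabular}
\end{center}
Note that $\Pr[\Phi_b=1]=1/3$. The function $f$ is monotone, and it is coverable because of $d$.

\paragraph{Adaptive submodularity.} Let $\psi\preccurlyeq\psi'$ with $f(\psi')<Q$. Let $r\ge r'$ be the numbers of uncovered elements under $\psi$ and $\psi'$. We consider each kind of item in turn.
\begin{enumerate}
\item Items $d$ and $v_i$ cover fixed sets, so their benefits cannot increase.
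\item The benefit of $a$ is the number of uncovered unmarked elements times the conditional probability that $X=1$. This probability is $1/6$ until $(b,0)$ is observed, and $0$ afterwards.
\item The benefit $\Delta(b|\psi)$ is $r/3$ if $a\notin\dom(\psi)$, is $r/5$ if $(a,0)\in\psi$, and is $r$ if $(a,1)\in\psi$. So the only case to check is $a\notin\dom(\psi)$ and $(a,1)\in\psi'$, where we need $r\ge3r'$. In this case every element uncovered under $\psi'$ is marked, and the items of its two guards have not been selected. So that element and both its guards are uncovered under $\psi$. These triples are disjoint, which gives $r\ge3r'$.
\end{enumerate}

\paragraph{The optimal policy.} Selecting $b$, and then $d$ if necessary, shows that $OPT\le\frac15+\frac23=\frac{26}{30}$.

\paragraph{The greedy policy.} We first break ties in our favor, and remove the ties at the end.
\begin{enumerate}
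\item At the start, $a$ and $b$ have greedy ratio $5Q/3$, and $d$ has ratio $Q$. Item $v_i$ has ratio $i$, or $2i$ if $i$ is a guard, and this is at most $Q$. Greedy selects $a$.
\item Suppose $X=0$ and the uncovered set is $\{1,\dots,r\}$. Items $v_r$, $b$ and $d$ have ratio $r$. For $i<r$, item $v_i$ has ratio $i$, unless $i$ guards an uncovered element, in which case it has ratio $2i\le r$. Greedy selects $v_r$. So it selects $v_Q,\dots,v_1$ and pays $H_Q$.
\item Suppose $X=1$ and the uncovered set is $\{5,10,\dots,5j\}$. Items $v_{5j}$ and $b$ have ratio $5j$, and $d$ has ratio $j$. Any other $v_i$ with positive benefit has ratio $i<5j$. Greedy selects $v_{5j}$. So it selects $v_{5s},\dots,v_{10},v_5$ and pays $H_s/5$.
\end{enumerate}
Its expected cost is therefore $GRD=\frac{Q-s}{10Q}+\frac56H_Q+\frac1{30}H_s$, and
\[\frac{GRD}{OPT}\ge H_Q+\frac{D}{26},\qquad\text{where }D=\frac{3(Q-s)}Q-(H_Q-H_s).\]
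We claim that $D\ge\frac{12}5-\ln5$. For $Q=4$ this holds because $D=11/12$. Otherwise write $Q=5s+l$ with $0\le l\le4$, so that $\frac{3(Q-s)}Q=\frac{12}5+\frac{3l}{5Q}$. By convexity of $1/x$,
\[H_Q-H_s\le\ln\frac{2Q+1}{2s+1}\le\ln5+\frac{2l-4}{5(2s+1)}\le\ln5+\frac{3l}{5Q}.\]
The last inequality is equivalent to $4s(l-5)+l(2l-7)\le0$, which holds unless $(s,l)=(0,4)$. This proves the claim, and hence $GRD/OPT>H_Q+0.0304$.

Finally, multiply the cost of $a$ by $1-\zeta$ and the cost of each $v_i$ by $(1-\zeta)^i$. For small $\zeta>0$, each selection above becomes the unique greedy choice, and the ratio stays above $H_Q+0.03$. This proves Theorem~\ref{thm:greedy}.

\end{document}
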